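# A cosine transform approach for minimax estimation of isoform expression under sparse read bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Salzman proposed to protect RNA-Seq estimates of isoform expression by giving every read type a bias parameter, most of which are zero. They merge the read types into a few categories and study the limit of deep sequencing. This paper asks how accurately expression can be estimated from the unmerged counts, which are many and small. For an arbitrary sampling rate matrix, we give an explicit distance that decides, with the sharp constant, whether two abundance vectors can be told apart when $s$ of the $J$ read types are arbitrarily biased. This yields the exact asymptotic minimax risk for any number of isoforms. Any fixed fraction of biased read types below the identifiability limit can be overcome if the coverage per read type is of larger order than $1/\ln J$, and not otherwise. We also obtain the exact detection limit, the exact risk under one-sided bias, and a rate for sparser biases that differs from its Gaussian counterpart.

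## 1 Introduction

Most human genes are spliced into several isoforms (Wang et al., 2008). RNA-Seq measures their abundances indirectly, since a read is often compatible with more than one isoform. The standard analysis is a Poisson regression of read counts on known sampling rates (Jiang and Wong, 2009; Salzman et al., 2011).

The true sampling rates vary from position to position in ways that are only partly predictable (Hansen et al., 2010; Li et al., 2010). Jiang and Salzman (2013) therefore attach an unknown multiplicative bias to each read type and select the non-zero biases with an L1 penalty. Because read types are numerous, they first collapse them into categories such as exons. They prove consistency for one isoform as the count in every category grows. Li and Jiang (2014) give a related method for overdispersed counts. Collapsing, however, is no longer a sufficient reduction once each read type has its own bias. It is natural to ask what can be learned without it. Can bias be corrected when no count is large enough to show that it is biased, and how well?

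The closest answers come from work on the empirical null (Efron, 2004; Cai and Jin, 2010). Suppose that $s$ of $J$ Gaussian observations have arbitrarily shifted means, with $\sqrt J<s\le J/4$. Kotekal and Gao (2024) show that the minimax error for the common mean has order $(s/J)\ln^{-1/2}(es^2/J)$. For one-sided shifts, Carpentier et al. (2021) obtain the exponent $3/2$ in place of $1/2$. Diakonikolas et al. (2026) give qualitatively matching sample complexity bounds for other noise distributions. These results concern location families and do not determine constants. Their estimators use the fact that the noise is additive, which fails for small Poisson counts.

This paper treats the Poisson model with any sampling rate matrix and finds the constants. We use a bounded unbiased estimator of $\cos(2t\sqrt\mu)$ based on one Poisson count with mean $\mu$, and a contour integral shows that no other method does better. For one isoform with abundance at most $\theta^+$, depth $N$ and a fraction $\epsilon<1/2$ of biased read types, the minimax error is asymptotic to
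$$\sqrt{\frac{\theta^+}{N\ln J}}\;\arcsin\frac{\epsilon}{1-\epsilon}.$$
The formula holds from polynomially large depth down to $N\gg1/\ln J$, where almost all unbiased counts are zero. At fixed depth, the Gaussian exponent $1/2$ becomes $3/4$ when $s$ is near $\sqrt J$, and the one-sided exponent $3/2$ becomes $1$.

## 2 A cosine transform approach

### 2.1 The Model

We follow the notation of Jiang and Salzman (2013). A gene has $I$ isoforms and $J$ read types. The sampling rate matrix $A=(a_{ij})$ is known and non-negative, and the abundance vector $\theta$ lies in a known bounded set $\Theta\subset[0,\infty)^I$. Write
$$\mu_j(\theta)=\sum_{i=1}^I\theta_ia_{ij},\qquad w_j(\theta)=\sqrt{\mu_j(\theta)}.$$
The counts $n_j$ are independent Poisson variables with means $\nu_j=\mu_j(\theta)e^{b_j}$, and at most $s\le J$ of the $b_j$ are non-zero. It is convenient to include the limit points of this model, so we let $\nu$ range over
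$$\mathcal M_s(\theta)=\{\nu\in[0,\infty)^J:\ \nu_j\ne\mu_j(\theta)\text{ for at most } s \text{ indices } j\}.$$
When all $\mu_j(\theta)$ are positive, this only adds the value $b_j=-\infty$ and by continuity does not change the minimax risk
$$R_i=\inf_{\hat\theta_i}\ \sup_{\theta\in\Theta}\ \sup_{\nu\in\mathcal M_s(\theta)}\mathbf E_\nu|\hat\theta_i-\theta_i|.$$

Limits are taken as $J\to\infty$ with $I$ fixed. Everything else may depend on $J$ unless it is said to be fixed. We call $\theta$ and $\theta'$ *indistinguishable* if there are priors on $\mathcal M_s(\theta)$ and $\mathcal M_s(\theta')$ under which the total variation distance between the two laws of $n$ tends to zero. For such a pair in $\Theta$, the triangle inequality gives
$$R_i\ge(1-o(1))\,|\theta_i-\theta_i'|/2.\tag{2.1}$$

Collapsing can destroy all robustness in this model. If there are at most $s$ categories, one biased read type in each is enough to make $\theta$ look exactly like any larger multiple of $\theta$.

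Applying the L1 penalty to the unmerged counts does not solve the problem. The one-step estimator of Jiang and Salzman maximizes the log-likelihood minus $\lambda\sum_j|b_j|$. Their two-step estimator refits after discarding the read types with $\hat b_j\ne0$.

**Proposition 2.1.** *Let $I=1$ and $a_{1j}=N$, with $N,\theta>0$ fixed. Let a fraction tending to $\epsilon\in(0,1)$ of the read types have a fixed bias $b<0$, and let the others be unbiased. Suppose that either*

*(i) $\lambda=(\max_jn_j)^{1/2}$, as proposed by Jiang and Salzman, or*

*(ii) $N\theta\le\ln2$ and $\lambda>0$ is chosen in any way, even with knowledge of $\theta$.*

*Then both estimators are at most $(1-\epsilon+\epsilon e^b)\theta+o_P(1)$, and so are inconsistent.*

### 2.2 Optimization

Our estimator does not try to locate the biased read types. For each candidate $\theta$, it bounds from below how many would be needed to explain the data. Let $H_k$ be the Hermite polynomials for the weight $e^{-t^2}$, and for $t\ge0$ put
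$$g_t(k)=H_{2k}(t)/H_{2k}(0),\qquad B_t=2(1+t^2)e^{t^2/2}.$$

**Proposition 2.2.** *We have $|g_t(k)|\le B_t$ for all $k\ge0$. If $X\sim\mathrm{Poisson}(\mu)$, then*
$$\mathbf E\,g_t(X)=\cos(2t\sqrt\mu),\qquad \mathbf E\,g_t(X)^2\le\exp\{4t\sqrt\mu+8(t^4\mu)^{1/3}\}.$$

Thus the mean of $g_t(n_j)$ lies in $[-1,1]$ however large $b_j$ is. To measure how well these statistics separate two abundance vectors, define
$$\omega(x)=\frac{\sin\min(x,\pi/2)}{1+\sin\min(x,\pi/2)},\qquad d_u(\theta,\theta')=\sum_{j=1}^J\omega\big(u\,|w_j(\theta)-w_j(\theta')|\big).$$
On $[0,\infty)$ the function $\omega$ is concave and non-decreasing, with $0\le\omega(x)\le x$. Hence $d_u$ satisfies the triangle inequality, and
$$\beta d_u\le d_{\beta u}\le d_u\qquad(0\le\beta\le1).\tag{2.2}$$

Given $u>0$, $\rho>3$ and $w,w'\ge\rho^2/u$, put $\Delta=|w-w'|$ and define a score $\psi_{w,w'}$ as follows.

- If $\Delta=0$, then $\psi_{w,w'}=0$.
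- If $0<u\Delta\le\rho$, let $t$ be the largest zero of $\cos(t(w+w'))$ not exceeding $\min\{u,\pi/(2\Delta)\}$. Then $\psi_{w,w'}=\operatorname{sign}(\cos2tw)\,g_t/(1+\sin t\Delta)$.
- If $u\Delta>\rho$, then $\psi_{w,w'}=u^{-1}\int_0^u(\cos2tw-\cos2tw')\,g_t\,dt$.

**Proposition 2.3.** *We have $\psi_{w',w}=-\psi_{w,w'}$. For every $x\ge0$ and $X\sim\mathrm{Poisson}(x^2)$,*
$$\mathbf E\,\psi_{w,w'}(X)\ \ge\ (1-3/\rho)\,\omega(u\Delta)-\mathbf 1\{x\ne w\}.$$

Each biased read type therefore lowers the guaranteed expected total score by at most one. We combine the scores by the usual device for building an estimator from pairwise tests (Birgé, 2006; Baraud, 2021). Let $\underline\mu$ and $\overline\mu$ be the infimum and supremum of $\mu_j(\theta)$ over $j$ and $\theta\in\Theta$.

**Algorithm 2.4.** *Choose $\eta\in(0,1/4]$ and $u$ such that $\rho:=(u\sqrt{\underline\mu})^{1/2}>3$.*

1. *Choose a finite grid $\Gamma\subset\Theta$ and a rounding map $\gamma(\cdot):\Theta\to\Gamma$ that fixes $\Gamma$ and satisfies $\max_j|w_j(\theta)-w_j(\gamma(\theta))|\le1/J$.*
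2. *For each $\gamma\in\Gamma$, compute*
$$Q(\gamma)=\max_{\gamma'\in\Gamma}\Big\{(1-3/\rho)\,d_u(\gamma,\gamma')-\sum_{j=1}^J\psi_{w_j(\gamma),w_j(\gamma')}(n_j)\Big\}.$$
3. *Put $\mathcal C=\{\theta\in\Theta:Q(\gamma(\theta))\le(1+\eta)s\}$. Let $\hat\theta_i$ be the midpoint of the range of $\theta_i$ over $\mathcal C$. If $\mathcal C$ is empty, return any point of $\Theta$.*

The vectors $\mu(\theta)$ lie in a subspace of dimension at most $I$. We take for $\Gamma$ a maximal set on which they are $J^{-2}$-separated in the supremum norm. A volume comparison gives $|\Gamma|\le(1+2\overline\mu J^2)^I$.

### 2.3 Statistical Properties

We use two conditions.

**(C1)** $\underline\mu\ln J\to\infty$.

**(C2)** Either $\ln s\sim\ln J$ and $\overline\mu\le J^{O(1)}$, or $s\ge J^{1/2+\delta}$ for a fixed $\delta>0$ and $\overline\mu=o(\ln J)$.

Write $d=d_{\sqrt{\ln s}}$. Our main result says that $d(\theta,\theta')=s$ is asymptotically the exact boundary between pairs that can be told apart and pairs that cannot. It assumes nothing about the gene structure.

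**Proposition 2.5.** *Fix $\eta\in(0,1/4]$.*

*(a) Assume (C1) and (C2), and run Algorithm 2.4 with $u=(1-\eta)\sqrt{\ln s}$. For large $J$, the $d$-diameter of $\mathcal C$ is at most $(1+3\eta)s$. Moreover, $\mathbf P_\nu(\theta\notin\mathcal C)$ tends to zero faster than any power of $1/J$, uniformly in $\theta\in\Theta$ and $\nu\in\mathcal M_s(\theta)$.*

*(b) If $s\to\infty$ and $d(\theta,\theta')\le(1-\eta)s$, then $\theta$ and $\theta'$ are indistinguishable.*

This reduces the minimax risk to a modulus of continuity, in the sense of Donoho and Liu (1991). We evaluate it for the following *standard design*, which covers the uniform sampling model and the insert length model with finitely many lengths.

The columns of $A$ take the values $Nc_r$, where $N$ is the depth and the $c_r$ are finitely many fixed non-zero vectors. The fraction of columns equal to $Nc_r$ tends to $f_r>0$. The set $\Theta$ is a fixed compact box in $(0,\infty)^I$ with non-empty interior and upper corner $\theta^+$. Put
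$$f_*=\min_{h\ne0}\sum_{r:\,c_r\cdot h\ne0}f_r .$$
This is the smallest fraction of read types whose removal makes $\theta$ non-identifiable. Finally, let $\omega_\epsilon(x)=\omega(\epsilon x)/\epsilon$ for $\epsilon>0$, and $\omega_0(x)=x$.

**Proposition 2.6.** *Consider a standard design with $s/J\to\epsilon$.*

*(a) If $0\le\epsilon<f_*/2$ and (C1) and (C2) hold, then*
$$R_i\sim\frac{\kappa_i\,s}{J\sqrt{N\ln s}},\qquad \kappa_i=\max\Big\{h_i:\ h\in\mathbb R^I,\ \sum_rf_r\,\omega_\epsilon\Big(\frac{|c_r\cdot h|}{\sqrt{c_r\cdot\theta^+}}\Big)\le1\Big\}.$$

*(b) If $\epsilon>f_*/2$, or if $\epsilon>0$ and $N\ln J$ is bounded, then $\liminf\max_iR_i>0$.*

A similar logarithmic gain in the required coverage is familiar from entropy estimation on large alphabets (Valiant and Valiant, 2011; Wu and Yang, 2016).

Condition (C2) excludes $s=J^{1/2+o(1)}$. In that range the order of the risk changes, and it is smaller than the Gaussian order $(s/J)\ln^{-1/2}(s^2/J)$.

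**Proposition 2.7.** *Consider a standard design with $N$ fixed and $f_*>0$. If $\sqrt J\ln J\le s=o(J)$, then*
$$R_i\asymp\frac{s}{J\,\min\{\ln^{3/4}(s^2/J),\ \ln^{1/2}J\}}.$$

At the critical coverage $1/\ln J$, one can still ask whether the reads prove that a gene is expressed, or whether they could all be artifacts.

**Proposition 2.8.** *Let $I=1$, $a_{1j}=N$ and $s/J\to\epsilon\in(0,1/2)$. Suppose that $N\theta\ln J\to x\in(0,\infty)$ and $N\theta'\ln J\to0$. Put*
$$x_*=\Big(\arcsin\sqrt{\epsilon/(1-\epsilon)}\Big)^2 .$$
*If $x<x_*$, then $\theta$ and $\theta'$ are indistinguishable. If $x>x_*$, there is a test between $\mathcal M_s(\theta)$ and $\mathcal M_s(\theta')$ whose worst-case error probabilities tend to zero.*

The consistency theorem of Jiang and Salzman assumes $I=1$, $a_{1j}=N$ and $b_j\ge0$, as would hold if the excess reads came from unannotated transcripts. Let $R^+$ be the minimax risk under the additional constraint $\nu_j\ge\mu_j(\theta)$ for all $j$.

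**Proposition 2.9.** *Let $I=1$ and $a_{1j}=N$, and let $\Theta$ be a fixed non-degenerate compact interval in $(0,\infty)$. If $s/J\to\epsilon\in(0,1)$, $N\ln J\to\infty$ and $N=o(\ln J)$, then*
$$R^+\sim\frac{(\operatorname{artanh}\sqrt\epsilon)^2}{2N\ln J}.$$

## 3 Examples

The following examples evaluate the formulas of Section 2.3 under their stated conditions. They are not simulations.

**Example 3.1.** For one isoform with $a_{1j}=N$ we have $f_*=1$. The constraint in Proposition 2.6 becomes $\omega(\epsilon|h|/\sqrt{\theta^+})\le\epsilon$, which gives the arcsine formula in the Introduction. Table 1 lists the constants.

*Table 1: Limiting constants for one isoform.*

| $\epsilon$ | $R_1\sqrt{N\ln J/\theta^+}$ | $R^+N\ln J$ | $x_*$ |
|---|---|---|---|
| 0.10 | 0.111 | 0.054 | 0.115 |
| 0.25 | 0.340 | 0.151 | 0.379 |
| 0.40 | 0.730 | 0.278 | 0.913 |

**Example 3.2.** The second simulated gene of Jiang and Salzman has six exons of relative lengths $1,2,1,2,3,2$, and its second isoform skips the third exon. Take positions as read types and ignore junction reads. The columns $(1,0)$ and $(1,1)$ then have fractions $1/11$ and $10/11$. Uniformly consistent estimation is impossible for $\epsilon>1/22$. For $0<\epsilon<1/22$, taking $h_2=-h_1$ gives
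$$R_1\sim\sqrt{\frac{\theta_1^+}{N\ln J}}\;\arcsin\frac{11\epsilon}{1-11\epsilon}.$$

**Example 3.3.** Let $I=3$ and $\theta^+=(1,1,1)$, with the columns $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ and $(1,1,1)$ in equal fractions. No read is specific to one isoform. Any three of the columns are independent, so $f_*=1/2$ and every $\epsilon<1/4$ can be overcome. For $\epsilon=0$, the identity $2h_1=(h_1+h_2)+(h_1+h_3)-(h_2+h_3)$ gives $\kappa_1\le2\sqrt2$. Equality holds in the direction $(1,-1,0)$.

## 4 Discussion

Sparse bias can be corrected at coverages far too low to identify the biased read types. The information lies in the frequencies of zeros, singletons and duplicates among the read types, and collapsing discards it. Collapsing remains reasonable when the bias is known to be confined to a few exons, which is a smaller model than ours.

The results are limits on what any method can do, and we have not tested Algorithm 2.4 on data. The convergence is logarithmic, and the grid has polynomial size only for fixed $I$. The upper bounds require the unbiased counts to be exactly Poisson, and the least favourable biases are unbounded. The sharp constant also uses a known $s$. The minimizer of $Q$ depends on $s$ only through $u$ and belongs to $\mathcal C$ whenever $\mathcal C$ is non-empty, so it loses at most a factor of two.

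We have not determined the constant in Proposition 2.7 when $s=J^{1/2+o(1)}$. The sharp risk for polynomially sparse bias at depth of order $\ln J$ or more also remains open, as does the one-sided risk for several isoforms.

## Appendix

*Proof of Proposition 2.1.* Let $m=N\hat\theta$ for the one-step estimator, and let $\bar n$ be the mean count. Maximizing over $b_j$ gives
$$me^{b_j}=m+\operatorname{sign}(n_j-m)(|n_j-m|-\lambda)_+$$
(Jiang and Salzman, 2013, Proposition 2.3). As in She and Owen (2011), the likelihood equation $\sum_j(n_j-me^{b_j})=0$ then becomes Huber's equation
$$\Psi(m):=\sum_j\max\{-\lambda,\min(\lambda,n_j-m)\}=0.$$
The function $\Psi$ is non-increasing, and $\Psi(x)\le J(\bar n-x)$ for $0\le x\le\lambda$.

With probability tending to one, $\Psi(\lambda)<0$. In case (i) this holds because $\lambda\to\infty$ in probability while $\bar n=O_P(1)$. In case (ii) it holds for all $\lambda$ at once, because the limiting fraction of zero counts exceeds $1/2$. Hence $m<\lambda$, and so $m\le\bar n$.

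Since $m<\lambda$, the second step discards only the counts above $m+\lambda$, which cannot increase the mean. Finally, $\bar n\to(1-\epsilon+\epsilon e^b)N\theta$ in probability. ∎

*Proof of Proposition 2.2.* We use standard facts about Hermite and Charlier polynomials (Szegő, 1975). We have $\sum_kH_{2k}(t)z^{2k}/(2k)!=e^{-z^2}\cosh2tz$ and $H_{2k}(0)=(-1)^k(2k)!/k!$. Setting $z^2=-\mu$ gives
$$e^{-\mu}\sum_{k\ge0}g_t(k)\frac{\mu^k}{k!}=\cos(2t\sqrt\mu)\qquad(\mu\in\mathbb C).\tag{A.1}$$

For the uniform bound we use Sonin's argument. Put $h(x)=e^{-x^2/2}g_x(k)$ and $E=4k+1$. Then $h''+(E-x^2)h=0$, $h(0)=1$ and $h'(0)=0$. The function $h'^2+(E-x^2)h^2$ has derivative $-2xh^2$, so it is at most $E$ for $x\ge0$.

If $E\ge2t^2$, this gives $h(t)^2\le2$. Otherwise, $|h'|\le\sqrt E$ on $[0,\sqrt E]$, so $|h|\le1+E\le1+2t^2$ there. Beyond $\sqrt E$, the function $h^2$ is convex and tends to zero, so it is non-increasing. In every case $|h(t)|\le2(1+t^2)$.

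For the second moment, let $G(\mu)=\cos(2t\sqrt\mu)$. Parseval's identity for the Charlier polynomials reads
$$\mathbf E\,g_t(X)^2=\sum_{k\ge0}\mu^kG^{(k)}(\mu)^2/k!.$$
The numbers $r_k=k!/(2k)!$ satisfy $r_{k+l}\le r_kr_l$ and $r_k\le1/k!$. Differentiating the power series of $G$ gives
$$|G^{(k)}(\mu)|\le\sum_{l\ge0}(2t)^{2k+2l}r_{k+l}\frac{\mu^l}{l!}\le\frac{(2t)^{2k}}{k!}\cosh(2t\sqrt\mu).$$
The bound follows from $\sum_ky^k/(k!)^3\le\exp(3y^{1/3})$ with $y=16t^4\mu$. ∎

*Proof of Proposition 2.3.* Write $\varphi(x)=\mathbf E\,\psi_{w,w'}(X)$. The case $\Delta=0$ is trivial.

Suppose $0<u\Delta\le\rho$. Then $t_0=\min\{u,\pi/(2\Delta)\}\ge\pi u/(2\rho)$. The zeros of $\cos(t(w+w'))$ have spacing $\pi/(w+w')\le\pi u/(2\rho^2)\le t_0/\rho$, so $t\ge(1-1/\rho)t_0$. At this zero, $\cos2tw'=-\cos2tw$ and $|\cos2tw|=\sin t\Delta>0$. This proves antisymmetry and gives
$$\varphi(w)=\omega(t\Delta),\qquad\varphi(x)\ge-\frac1{1+\sin t\Delta}=\omega(t\Delta)-1.$$
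By concavity, $\omega(t\Delta)\ge(1-1/\rho)\,\omega(t_0\Delta)=(1-1/\rho)\,\omega(u\Delta)$.

Suppose $u\Delta>\rho$, so that $\omega(u\Delta)=1/2$. Antisymmetry is clear. With $S(x)=\sin(2ux)/(2ux)$,
$$2\varphi(x)=S(x-w)+S(x+w)-S(x-w')-S(x+w').$$
The points $\pm w,\pm w'$ are more than $\rho/u$ apart. For every $x$, at least three of the four terms therefore have modulus at most $1/\rho$. Hence $2\varphi(w)\ge1-3/\rho$ and $2\varphi(x)\ge-1-3/\rho$, as required. ∎

*Proof of Proposition 2.5(a).* We first allow any admissible $u$ with $8u\le\eta s$. By antisymmetry,
$$Q(\gamma)+Q(\gamma')\ge2(1-3/\rho)\,d_u(\gamma,\gamma').$$
Also $d_u(\theta,\gamma(\theta))\le u$. Therefore
$$\operatorname{diam}_{d_u}\mathcal C\le\frac{(1+\eta)s}{1-3/\rho}+2u.\tag{A.2}$$

Each score is an integral of the functions $g_t$, $0\le t\le u$, against a signed measure of total variation at most $2$. It is therefore bounded by $2B_u$, and its mean $\varphi$ is $4u$-Lipschitz. At an unbiased read type its second moment is at most $4v$, where
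$$v=\min\big\{B_u^2,\ \exp(4u\sqrt{\overline\mu}+8(u^4\overline\mu)^{1/3})\big\}.$$

Let $\nu\in\mathcal M_s(\theta)$ and $\gamma=\gamma(\theta)$, and let $Z(\gamma')$ be the sum of scores in the definition of $Q(\gamma)$. In Proposition 2.3, each biased read type costs at most $1$, and rounding costs at most $4u/J$ at each unbiased one. Thus
$$\mathbf EZ(\gamma')\ge(1-3/\rho)\,d_u(\gamma,\gamma')-s-4u.$$
If $\theta\notin\mathcal C$, then $Z(\gamma')-\mathbf EZ(\gamma')<-\eta s/2$ for some $\gamma'$. The variance of $Z(\gamma')$ is at most $4(sB_u^2+Jv)$, so Bernstein's inequality gives
$$\mathbf P_\nu(\theta\notin\mathcal C)\le|\Gamma|\exp\Big\{-\frac{\eta^2s^2}{40(sB_u^2+Jv)}\Big\}.\tag{A.3}$$

Now take $u=(1-\eta)\sqrt{\ln s}$. By (C1), $\rho\to\infty$. By (2.2) and (A.2), the $d$-diameter is at most $(1+\eta+o(1))s/(1-\eta)$, which is eventually below $(1+3\eta)s$.

For large $J$ we have $B_u^2\le s^{1-\eta}$. Under the first alternative in (C2), $Jv\le s^{2-\eta+o(1)}$. Under the second, $v=J^{o(1)}$ and $Jv\le s^2J^{-2\delta+o(1)}$. In both cases the ratio in (A.3) exceeds a positive power of $J$, while $|\Gamma|\le J^{O(1)}$. ∎

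### Proof of indistinguishability

For complex $z$ put $p_k(z)=e^{-z}z^k/k!$. For a finite measure $F$ on $[0,\infty)$ put $p_k[F]=\int p_k\,dF$.

**Lemma A.1.** *Fix $\tau\in(0,1)$ and let $s\to\infty$. Suppose there are $e_j\in[0,1]$ with $\sum_je_j\le(1-\tau)s$, and probability measures $F_j,F_j',G_j$ on $[0,\infty)$, such that*
$$F_j\{\mu_j(\theta)\}\ge1-e_j,\qquad F_j'\{\mu_j(\theta')\}\ge1-e_j,\qquad|p_k[F_j]-p_k[F_j']|\le\xi e_j\,p_k[G_j]$$
*for all $j$ and $k$. If $s\xi^2\to0$, then $\theta$ and $\theta'$ are indistinguishable.*

*Proof.* Under $\theta$, draw the $\nu_j$ independently from $(1-\tau e_j)F_j+\tau e_jG_j$. Under $\theta'$, do the same with $F_j'$. The $\chi^2$ divergence between the two laws of $n_j$ is zero if $e_j=0$, and is otherwise at most
$$\sum_k\frac{(\xi e_jp_k[G_j])^2}{\tau e_jp_k[G_j]}=\frac{\xi^2e_j}{\tau}.$$
The divergence between the product laws is then at most $\exp(s\xi^2/\tau)-1\to0$.

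Under either prior, the number of biased read types is a sum of independent indicators with mean at most $(1+\tau)\sum_je_j\le(1-\tau^2)s$. By Chebyshev's inequality it exceeds $s$ with probability at most $1/(\tau^4s)$. Conditioning the priors on $\mathcal M_s(\theta)$ and $\mathcal M_s(\theta')$ therefore changes the laws of $n$ by $o(1)$ in total variation. ∎

Our priors are the coefficients of classical interpolation formulas of Riesz and Bernstein type for functions of exponential type (see Boas, 1954, Chapter 11). The next lemma bounds the error of these formulas on the Poisson kernel by another Poisson mixture. Teh and Polyanskiy (2023) give a different complex-analytic treatment of Poisson mixtures.

**Lemma A.2.** *Let $u\ge3$, $\mu_0\ge0$ and $m\in\mathbb R$, and let $T$ be $\sin$ or $\cos$. Let $\alpha\in\mathbb C$ satisfy $0<|\alpha|\le u^2/2$ and $T(\alpha)\ne0$. Put*
$$K(\zeta)=\frac{\alpha T(\alpha)}{(\zeta^2-\alpha^2)T(\zeta)},\qquad\nu(\zeta)=\mu_0+\Big(m+\frac\zeta{2u}\Big)^2.$$
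*There is a probability measure $G$ on $[\mu_0,\infty)$ such that, for all $k$,*
$$\Big|\sum_{\text{poles }\zeta}\operatorname{Res}(K,\zeta)\,p_k(\nu(\zeta))\Big|\le|\alpha T(\alpha)|\,e^{-u^2/2}\,p_k[G].$$

*Proof.* Direct calculation gives $|p_k(z^2)|=e^{2(\operatorname{Im}z)^2}p_k(|z|^2)$. Since $p_k(\mu_0+z^2)=\sum_{l\le k}p_{k-l}(\mu_0)p_l(z^2)$, it follows that
$$|p_k(\mu_0+z^2)|\le e^{2(\operatorname{Im}z)^2}p_k(\mu_0+|z|^2).$$
In particular, the entire function $p_k(\nu(\zeta))$ is bounded on horizontal strips.

Integrate $K(\zeta)p_k(\nu(\zeta))$ around rectangles with horizontal sides $\operatorname{Im}\zeta=\pm u^2$, whose vertical sides pass through real points where $|T|=1$. On the vertical sides $|T|\ge1$, so their contribution vanishes as they recede.

On the horizontal sides, $|T(\zeta)|\ge\sinh u^2$ and $|\zeta^2-\alpha^2|\ge|\zeta|^2/2$. There $z=m+\zeta/(2u)$ has $|\operatorname{Im}z|=u/2$. The sum of residues is thus bounded by
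$$\frac{|\alpha T(\alpha)|\,e^{u^2/2}}{\pi\sinh u^2}\int_{|\operatorname{Im}\zeta|=u^2}p_k(\mu_0+|z|^2)\,\frac{|d\zeta|}{|\zeta|^2}.$$
The measure $|d\zeta|/|\zeta|^2$ has mass $2\pi/u^2$. Let $G$ be its normalized image under $\zeta\mapsto\mu_0+|z|^2$. The lemma follows because $2e^{u^2}\le u^2\sinh u^2$ for $u\ge3$. ∎

*Proof of Proposition 2.5(b).* Take $u=(1+\eta)\sqrt{\ln s}$, $\alpha_j=u|w_j(\theta)-w_j(\theta')|$ and $e_j=\omega(\alpha_j)$. By (2.2), $\sum_je_j\le(1-\eta^2)s$. We verify the conditions of Lemma A.1 for each $j$, dropping the subscript. By symmetry we may assume $w=w_j(\theta)\ge w'=w_j(\theta')$.

If $\alpha=0$ or $\alpha\ge\pi/2$, take $F=F'=G=(\delta_{w^2}+\delta_{w'^2})/2$.

Otherwise apply Lemma A.2 with $T=\cos$, $\mu_0=0$ and $m=(w+w')/2$. Then $\nu(\alpha)=w^2$ and $\nu(-\alpha)=w'^2$. The residues of $2K$ are $\pm1$ at $\pm\alpha$, and $(-1)^{l+1}q_l$ at $\zeta_l=(l+\frac12)\pi$ for $l\in\mathbb Z$, where
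$$q_l=\frac{2\alpha\cos\alpha}{\zeta_l^2-\alpha^2}>0.$$
The partial fraction expansion of the tangent gives $\sum_lq_l=2\sin\alpha$. The map $l\mapsto-l-1$ preserves $q_l$ and changes parity, so the even and the odd terms each sum to $\sin\alpha$. Hence
$$F=\frac{\delta_{w^2}+\sum_{l\text{ odd}}q_l\delta_{\nu(\zeta_l)}}{1+\sin\alpha},\qquad F'=\frac{\delta_{w'^2}+\sum_{l\text{ even}}q_l\delta_{\nu(\zeta_l)}}{1+\sin\alpha}\tag{A.4}$$
are probability measures with the required atoms.

Since $\alpha\cos\alpha\le\sin\alpha$, Lemma A.2 gives $|p_k[F]-p_k[F']|\le2e^{-u^2/2}\omega(\alpha)\,p_k[G]$. With $\xi=2e^{-u^2/2}$ we have $s\xi^2=4s^{1-(1+\eta)^2}\to0$. ∎

### Proofs of the risk formulas

*Proof of Proposition 2.6.* (a) Let $D(h)$ be the sum in the definition of $\kappa_i$. Put $\kappa(\tau)=\sup\{h_i:D(h)\le\tau\}$ and $\tau_*=f_*/(2\epsilon)\in(1,\infty]$.

Any collection of the $c_r$ with total fraction above $1-f_*$ spans $\mathbb R^I$. There are finitely many collections. Hence there is $\beta>0$ such that, for every $h$, those $r$ with $|c_r\cdot h|\ge\beta\|h\|$ have total fraction at least $f_*$. It follows that $\liminf_{\|h\|\to\infty}D(h)\ge\tau_*$. For $\tau<\tau_*$ the set $\{D\le\tau\}$ is therefore compact, and $\kappa(\tau)\downarrow\kappa_i$ as $\tau\downarrow1$.

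For $\theta,\theta'\in\Theta$, define $h$ by $\theta'-\theta=2sh/(J\sqrt{N\ln s})$. If $f_{r,J}$ are the actual fractions of columns, then
$$\frac{d(\theta,\theta')}s=\sum_rf_{r,J}\,\omega_{s/J}\Big(\frac{2|c_r\cdot h|}{\sqrt{c_r\cdot\theta}+\sqrt{c_r\cdot\theta'}}\Big).\tag{A.5}$$

For the upper bound, take $1+3\eta<\tau_*$. Replacing $\theta$ and $\theta'$ by $\theta^+$ on the right of (A.5) gives a lower bound $D_J(h)$. The functions $D_J$ are non-decreasing along rays and converge to $D$ locally uniformly. Hence $d(\theta,\theta')\le(1+3\eta)s$ forces $h$ to be bounded and $|h_i|\le\kappa(1+3\eta)+o(1)$.

By Proposition 2.5(a), on the event $\theta\in\mathcal C$ the midpoint estimator has error at most $(\kappa(1+3\eta)+o(1))\,s/(J\sqrt{N\ln s})$. The complementary event contributes less than any power of $1/J$ to the risk, which is negligible. Now let $\eta\downarrow0$.

For the lower bound, let $h$ attain $\kappa_i$ and fix $t\in(0,1)$. Since $D(h)<\tau_*$, some non-zero term of $D(h)$ has its argument in the range where $\omega_\epsilon$ is strictly increasing. Thus $D(th)<1$. Fix $\theta$ in the interior of $\Theta$ close to $\theta^+$, and put $\theta'=\theta+2sth/(J\sqrt{N\ln s})$. Then $\theta'\to\theta$ by (C1), and (A.5) gives $\lim d(\theta,\theta')/s<1$. Apply Proposition 2.5(b) and (2.1), and let $t\uparrow1$.

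(b) If $\epsilon>f_*/2$, take fixed $\theta\ne\theta'$ whose difference attains the minimum defining $f_*$. Then $d(\theta,\theta')\le(f_*/2+o(1))J$. If $\epsilon>0$ and $N\ln J$ is bounded, then $\omega(x)\le x$ gives $d(\theta,\theta')\le\epsilon J/2$ for a fixed, sufficiently close pair. In both cases Proposition 2.5(b) and (2.1) apply. ∎

*Proof of Proposition 2.7.* Constants here depend only on the design. Let $u_*$ be the minimum in the statement, so that $u_*\to\infty$.

Run Algorithm 2.4 with $\eta=1/4$ and $u=\beta u_*$. If the constant $\beta$ is small, then $B_u^2\le J^{1/4}$ and $v\le(s^2/J)^{1/4}$ for large $J$. Hence $s^2/(sB_u^2+Jv)\ge\frac12\ln^{3/2}J$, and (A.3) is smaller than any power of $1/J$. By (A.2), $\mathcal C$ has $d_u$-diameter at most $2s$. The argument following (A.5), with $\epsilon=0$ and $u$ in place of $\sqrt{\ln s}$, gives $R_i=O(s/(Ju_*))$.

For the lower bound, fix an interior point $\theta$. Given $u\ge1$, obtain $\theta'$ by adding $\beta's/(Ju)$ to its $i$th coordinate. Choose the constant $\beta'$ so small that
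$$\alpha_j=u|w_j(\theta)-w_j(\theta')|\le s/(2J)\quad\text{for all }j.$$
For $u=\sqrt{\ln J}$, the pair is indistinguishable by Proposition 2.5(b). By (2.1), it remains to prove the same for $u=M\ln^{3/4}(s^2/J)$ with some constant $M$.

Fix $j$ with $\alpha=\alpha_j>0$, and use the notation of (A.4). For a sequence $(x_k)$ put $\|x\|^2=\sum_k|x_k|^2/p_k(w'^2)$. Write $\zeta/(2u)=x+\mathrm iy$. Summing the exponential series gives
$$\|p(\nu(\zeta))\|=\exp\Big\{\frac{|\nu(\zeta)-w'^2|^2}{2w'^2}\Big\}\le\exp\{C_1(1+x^4+y^4)\}.$$
Multiply $K$ by
$$W(\zeta)=\exp\{-2C_1(\zeta^4-\alpha^4)/(2u)^4\}.$$
This function is even, equals $1$ at $\pm\alpha$, and lies in $(0,1]$ at each $\zeta_l$. Replacing $q_l$ by $q_lW(\zeta_l)$ in (A.4) therefore leaves two numerators of equal mass, between $1$ and $1+\sin\alpha$. Let $F$ and $F'$ now denote these numerators normalized. Their atoms at $w^2$ and $w'^2$ have mass at least $1-\alpha\ge1/2$.

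Since $\operatorname{Re}(x+\mathrm iy)^4\ge x^4/2-17y^4$, we have
$$|W(\zeta)|\,\|p(\nu(\zeta))\|\le\exp\{C_2(1+y^4)\}.$$
Apply the residue theorem as in Lemma A.2, but on the lines $\operatorname{Im}\zeta=\pm2uy$ with $y=(u/C_2)^{1/3}$. The integral of $|K|$ over these lines is $O(\alpha e^{-2uy})$. By Minkowski's inequality,
$$\|p[F]-p[F']\|\le C_3\,\alpha\exp(C_2y^4-2uy)=C_3\,\alpha\exp(-C_2^{-1/3}u^{4/3}).$$

Since $p_k[F']\ge p_k(w'^2)/2$, the $\chi^2$ divergence for read type $j$ is at most twice the square of this bound. The same holds for the squared Hellinger distance, which is subadditive over products. With $M=C_2^{1/4}$, the sum over $j$ is $O((s^2/J)\cdot(s^2/J)^{-2})\to0$.

Under either product prior the expected number of biased read types is at most $s/2$. We conclude by conditioning, as in Lemma A.1. ∎

The last two proofs use Lemma A.2 with $T=\sin$ and $m=0$. The residues of $K$ are then $1/2$ at each of $\pm\alpha$, and $(-1)^lq_l$ at $l\pi$ for $l\in\mathbb Z$. The expansions of the tangent and cotangent give
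$$q_l=\frac{\alpha\sin\alpha}{l^2\pi^2-\alpha^2},\qquad\sum_{l\text{ odd}}q_l=\sin^2\frac\alpha2,\qquad\sum_{l\text{ even}}q_l=-\cos^2\frac\alpha2.\tag{A.6}$$
In particular the residues sum to zero. We place each residue at the point $\nu(\zeta)$, and call the measures formed by the positive and by the negative residues the positive and negative parts.

*Proof of Proposition 2.8.* Suppose $x>x_*$. Choose $x_1$ with $x_*<x_1<\min(x,\pi^2/4)$, and put $t=\sqrt{x_1/(N\theta)}$. Then $t^2\sim(x_1/x)\ln J$, so $J^{-1}\sum_jg_t(n_j)$ has variance at most $B_t^2/J\to0$. On $\mathcal M_s(\theta')$ its mean is at least $1-2\epsilon-o(1)$. On $\mathcal M_s(\theta)$ its mean is at most
$$1-2(1-\epsilon)\sin^2\sqrt{x_1}+o(1),$$
and this bound has a limit strictly below $1-2\epsilon$. A threshold between the two limits gives the test.

Suppose $x<x_*$. Take $u=(1+\eta)\sqrt{\ln J}$ with $\eta>0$ and $(1+\eta)^2x<x_*$. Put $\mu_0=N\theta'$ and $\alpha=2u\sqrt{N\theta-N\theta'}$. Then $\alpha\to2(1+\eta)\sqrt x\in(0,\pi)$, $\nu(\pm\alpha)=N\theta$ and $\nu(0)=N\theta'$.

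By (A.6), the negative part has mass $(\sin\alpha)/\alpha$ at $N\theta'$ and mass $\sin^2(\alpha/2)$ elsewhere. The positive part has the same total mass, of which $1$ is at $N\theta$. Add mass $1-(\sin\alpha)/\alpha$ at $N\theta'$ to both parts and normalize. Lemma A.1 then applies with $\xi=O(e^{-u^2/2})$ and
$$e_j=\frac{\sin^2(\alpha/2)}{1+\sin^2(\alpha/2)},$$
whose limit is below $\epsilon$. ∎

*Proof of Proposition 2.9.* Put $y_*=2\operatorname{artanh}\sqrt\epsilon$, so that $(1-\epsilon)\cosh y_*-\epsilon=1$. Fix a small $\eta>0$.

The upper bound follows the scheme of Carpentier et al. (2021), who use a function that is bounded on one side of a threshold and grows quickly on the other. Take $u=(1-\eta)\sqrt{\ln J}$, and for $m\ge0$ put
$$g_{u,m}(k)=e^m\sum_{l\ge0}\frac{(-m)^l}{l!}\,g_u(k+l).$$
By (A.1), its mean under $\mathrm{Poisson}(\mu)$ is $\cos(2u\sqrt{\mu-m})$. For $\mu<m$ this equals $\cosh(2u\sqrt{m-\mu})$.

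Let $m$ range over the multiples of $1/J$ in $[0,N\max\Theta+1]$. Since $N=o(\ln J)$, we have $|g_{u,m}|\le e^{2m}B_u\le J^{(1-\eta)/2}$ for large $J$. By Hoeffding's inequality, all the averages $J^{-1}\sum_jg_{u,m}(n_j)$ lie within $J^{-\eta/4}$ of their means, except with probability at most $2J^2\exp(-J^{\eta/2}/2)$.

Let $\hat m$ be the first grid point at which the average exceeds $1+J^{-\eta/4}$, or zero if there is none. For $m\le N\theta$ the mean of the average is at most $1$. For $m>N\theta$ it is at least
$$(1-s/J)\cosh(2u\sqrt{m-N\theta})-s/J.$$
Outside the exceptional event, and for large $J$, we therefore have
$$0<\hat m-N\theta\le(1+\eta)y_*^2/(4u^2).$$
Subtract half of this bound from $\hat m$, divide by $N$ and project onto $\Theta$. Letting $\eta\downarrow0$ gives $\limsup R^+N\ln J\le y_*^2/8$.

For the lower bound, take $u=(1+\eta)\sqrt{\ln J}$ and fix $y\in(0,y_*)$. Put $\theta=\min\Theta$ and $N\theta'=N\theta+y^2/(4u^2)$. Since $N\ln J\to\infty$, eventually $\theta'\in\Theta$. Use $\mu_0=N\theta'$ and $\alpha=\mathrm iy$, so that $\nu(\pm\alpha)=N\theta$ and every $q_l$ is negative.

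By (A.6), both parts have mass $\cosh^2(y/2)$. The positive part has mass $1$ at $N\theta$, and the negative part has mass $(\sinh y)/y\ge1$ at $N\theta'$. All remaining mass, and the measure $G$, lies in $[N\theta',\infty)$. The priors built in Lemma A.1 thus respect the one-sided constraint.

That lemma applies with $e_j=\tanh^2(y/2)<\epsilon$ and $\xi=O(e^{-u^2/2})$. As in (2.1), $R^+\ge(1-o(1))\,y^2/(8Nu^2)$. Let $y\uparrow y_*$ and $\eta\downarrow0$. ∎

## References

Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields* 180.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

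Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49. arXiv:1809.08330.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.* 99.

Hansen, K. D., Brenner, S. E. and Dudoit, S. (2010). Biases in Illumina transcriptome sequencing caused by random hexamer priming. *Nucleic Acids Res.* 38.

Jiang, H. and Salzman, J. (2013). A penalized likelihood approach for robust estimation of isoform expression. arXiv:1310.0379.

Jiang, H. and Wong, W. H. (2009). Statistical inferences for isoform expression in RNA-Seq. *Bioinformatics* 25.

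Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Li, J. and Jiang, H. (2014). Robust estimation of isoform expression with RNA-Seq data. arXiv:1410.6560.

Li, J., Jiang, H. and Wong, W. H. (2010). Modeling non-uniformity in short-read rates in RNA-Seq data. *Genome Biol.* 11.

Salzman, J., Jiang, H. and Wong, W. H. (2011). Statistical modeling of RNA-Seq data. *Statist. Sci.* 26.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.* 106.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Teh, A. and Polyanskiy, Y. (2023). Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proc. 43rd ACM STOC*.

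Wang, E. T. et al. (2008). Alternative isoform regulation in human tissue transcriptomes. *Nature* 456.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.
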